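# Sharp Quantitative Stability of Two-stage Stochastic Linear Programs with Full Random Recourse under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study two-stage stochastic linear programs with a compact first-stage set in which all second-stage coefficients depend affinely on a random vector. Jiang and Chen proved stability estimates when the recourse problem is well posed at every point of the support and its distance to infeasibility decays at most polynomially. We replace these requirements by moment bounds, under both distributions, on the random vector and on a condition bound of the recourse problem. Ill-posed recourse problems and arbitrary closed supports are allowed. We then determine the best Hölder exponents valid for this class, in the Fortet–Mourier metric of every order and in total variation. This is done for optimal values and, under growth of order greater than one, for solution sets. With the assumptions of Jiang and Chen's main theorems, their exponents 1/5 and 1/6 become 3/5 and 1/2. With seven moments, Lipschitz stability holds in the Fortet–Mourier metric of order seven. One recourse problem shows that none of these values can be improved. We also obtain the minimax rate of empirical approximation of the optimal value over the class.

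**KEYWORDS**

stochastic programming; full random recourse; condition number; Fortet–Mourier metric; sharp exponents; empirical approximation

## 1. Introduction

Recourse models describe decisions that are taken before a random outcome is known and corrected afterwards [1]. In computations, the distribution of the outcome is nearly always replaced by an estimate or a discretization. Quantitative stability analysis bounds the resulting change of optimal values and solutions by a distance between the two distributions.

We consider the problem

$$v(P):=\inf_{x\in X}F_P(x),\qquad F_P(x):=c^Tx+\mathbb E_P[\Phi(x,\xi)],\tag{1}$$

where

$$\Phi(x,\xi):=\inf\{q(\xi)^Ty:\ W(\xi)y=h(\xi)-T(\xi)x,\ y\in\mathbb R^m_+\}.\tag{2}$$

Here $X\subset\mathbb R^n$ is compact, $P$ is a probability measure on a closed set $\Xi\subset\mathbb R^s$, and $q,W,h,T$ are affine. The solution set of (1) is $S(P)$. The recourse is called full random because all four mappings may depend on $\xi$.

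Most of the theory concerns a fixed matrix $W$. Robinson and Wets [2] proved continuity results, and Römisch and Schultz [3] gave Wasserstein estimates. Rachev and Römisch [4] obtained Lipschitz stability in the Fortet–Mourier metric $\zeta_2$; see also the survey [5]. For mixed-integer recourse, Römisch and Vigerske [6] used stronger polyhedral metrics $\zeta_{p,ph_k}$. Recently, Peyrousset and Tran [7] derived coupling bounds with problem-dependent costs, and Lei, Shu and Sun [8] computed first-order sensitivities for conic recourse. The linear and conic models of these two papers also have a fixed recourse matrix.

For random $W$, Römisch and Wets [9] established stability of optimal values and approximate solutions in a metric generated by the integrands, and related it to Fortet–Mourier metrics under further conditions. Han and Chen [10] obtained Fortet–Mourier estimates for bounded, regular feasible sets. The work closest to ours is that of Jiang and Chen [11]. Let $\kappa(\xi)$ be the smallest distance, over $x\in X$, from the data of (2) to primal or dual infeasibility. This notion goes back to Renegar [12]. Assume that $\kappa>0$ on a polyhedron $\Xi$, that $\kappa(\xi)\ge1/\|\xi\|$ for large $\xi$, and that sixth moments exist. Then [11, Theorem 3.8] states that

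$$|v(P)-v(Q)|\le L\,\zeta_{5,ph_k}(P,Q)^{1/5}\,(1+\zeta_6(P,Q))\tag{3}$$

for $Q$ close to $P$, together with a corresponding inclusion of solution sets.

This leaves two questions. The first is whether pointwise well-posedness is needed. It can fail when a capacity is zero or a random coefficient can vanish, and Ordóñez and Freund [13] found that 71% of the NETLIB linear programs are ill posed as formulated. The second is what the true exponents are. We know of no earlier lower bounds for this class.

We answer both questions. Theorem 3.8 below needs only moments of $\xi$ and of a condition bound, which can be chosen finite wherever (2) is solvable for all $x\in X$. Theorem 4.3 shows that its Hölder exponents are optimal over this class. In particular, (3) improves to

$$|v(P)-v(Q)|\le L\,\zeta_5(P,Q)^{3/5}\,(1+\zeta_6(P,Q))^{2/5}$$

for any closed $\Xi$ and without a closeness requirement. The exponent $3/5$ cannot be raised even if $\zeta_5$ is replaced by $\zeta_{5,ph_k}$. The table compares the results in the setting of [11], where $\kappa>0$ on $\Xi$.

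| Assumption | Quantity | [11] | Optimal value |
|---|---|---|---|
| $\kappa\ge1/\lVert\xi\rVert$ at infinity, six moments | exponent of $\zeta_{5,ph_k}$ | $1/5$ | $3/5$, also for $\zeta_5$ |
| the same | exponent of total variation | $1/6$ | $1/2$ |
| $\kappa\ge1/\lVert\xi\rVert$ at infinity, $p$ moments | order $p$ of a Lipschitz bound in $\zeta_p$ | none | $7$ |
| $\inf\kappa>0$, $p$ moments | order $p$ of a Lipschitz bound in $\zeta_p$ | $5$ | $4$ |
| $\inf\kappa>0$, four moments | exponent of total variation | $1/4$ | $1/2$ |

The upper bounds come from comparing two linear programs that need not be close, and integrating this comparison along a coupling. The lower bounds come from one recourse problem whose value changes as fast as its conditioning permits across a thin curved layer.

Empirical approximation is a standard application of such estimates [4,5], and [11] proves a rate for compact supports. Nguyen, Westerhout and Guo [14] obtained the rate $N^{-1/2}$ for definable objectives with square integrable envelopes. We combine their approach with our bound on $\Phi$, allow heavier tails, and prove a matching lower bound.

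We use Euclidean norms and the induced matrix norms, and $\mathbb B$ is the closed unit ball. We write $a\vee b=\max\{a,b\}$, $a_+=a\vee0$, $\rho(\xi)=1\vee\|\xi\|$ and $d(A,B)=\sup_{x\in A}d(x,B)$. The set $\mathcal P_r(\Xi)$ consists of the probability measures on $\Xi$ with finite $r$-th moment. We put $1/\infty=0$ and $a/0=\infty$ for $a>0$.

Section 2 treats parametric linear programs. Section 3 proves the stability estimates, and Section 4 their optimality. Section 5 deals with empirical approximation, and Section 6 concludes.

## 2. Preliminaries on parametric linear programs

For data $\Upsilon=(A,b,q)$, consider the dual pair

$$w(\Upsilon):=\inf\{q^Ty:Ay=b,\ y\ge0\},\qquad \sup\{b^Tz:A^Tz\le q\}.$$

Let $\|\Upsilon\|=\max\{\|A\|,\|b\|,\|q\|\}$. Let $\kappa(\Upsilon)$ be the distance from $\Upsilon$ to the set of data for which at least one of the two problems is infeasible. We call $\Upsilon$ well posed if $\kappa(\Upsilon)>0$. Our analysis uses only the following property.

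**Definition 2.1.** Let $R,K\ge1$. The data $\Upsilon$ are *$(R,K)$-conditioned* if $w=w(\Upsilon)$ is finite and some primal and dual optimal solutions $y,z$ satisfy

$$\|y\|\le K\max\{R,w\},\qquad \|z\|\le K\max\{R,-w\}.$$

The property persists when $R$ or $K$ increases. Put $\mathcal H(A)=\max_I\|A_I^+\|$, where $A_I$ ranges over the column submatrices of $A$ and $A_I^+$ is the Moore–Penrose inverse. Part (i) below is due to Renegar [12] and also appears in [11, Corollary 2.3]. Part (ii) is the usual bound on basic solutions.

**Proposition 2.2.** *Let $C,R\ge1$ and $\|\Upsilon\|\le CR$.*

*(i) If $\kappa(\Upsilon)>0$, then $\Upsilon$ is $(R,\,1\vee C/\kappa(\Upsilon))$-conditioned.*

*(ii) If $w(\Upsilon)$ is finite, then $\Upsilon$ is $(R,\,1\vee C\mathcal H(A))$-conditioned.*

**Proof.** (i) Both problems are feasible, so optimal solutions $y,z$ exist. Let $\varepsilon>0$. If $y\ne0$, put

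$$A'=A-\frac{by^T}{\|y\|^2},\qquad q'=q-\frac{(w+\varepsilon)_+\,y}{\|y\|^2}.$$

Then $A'y=0$ and $q'^Ty<0$, so $(A',b,q')$ is dual infeasible. Hence $\kappa(\Upsilon)\|y\|\le\max\{\|b\|,w+\varepsilon\}$. If $z\ne0$, put

$$A''=A-\frac{zq^T}{\|z\|^2},\qquad b''=b+\frac{(\varepsilon-w)_+\,z}{\|z\|^2}.$$

Then $A''^Tz\le0$ and $b''^Tz>0$, so $(A'',b'',q)$ is primal infeasible. Hence $\kappa(\Upsilon)\|z\|\le\max\{\|q\|,\varepsilon-w\}$. Now let $\varepsilon\downarrow0$.

(ii) An optimal basic solution is zero or has nonzero part $A_I^+b$ for some $I$. The dual optimal set contains a minimal face of the dual polyhedron. Such a face is the whole space or has the form $\{z:A_J^Tz=q_J\}$, so it contains $0$ or $(A_J^T)^+q_J$. All these vectors have norm at most $\mathcal H(A)CR$. ∎

For small perturbations of well-posed data, an estimate of the following type is in [12]. We need a version for two arbitrary data, with no condition on the segment between them.

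**Theorem 2.3.** *Let $\Upsilon=(A,b,q)$ and $\Upsilon'=(A',b',q')$ be $(R,K)$-conditioned, with norms at most $CR$, where $C\ge1$. Then $|w(\Upsilon)|\le CR^2K$ and*

$$|w(\Upsilon)-w(\Upsilon')|\le CR^2K^2\big(\|b-b'\|+\|q-q'\|\big)+CR^3K^3\|A-A'\|.$$

**Proof.** Write $w,w'$ for the values, and take $y,z$ and $y',z'$ from Definition 2.1. If $w\le0$, then $\|y\|\le RK$ and $|w|=|q^Ty|\le CR^2K$. If $w\ge0$, then $\|z\|\le RK$ and $|w|=|b^Tz|\le CR^2K$. The same holds for $w'$. Consequently all four solutions have norm at most $CR^2K^2$.

By symmetry, assume $w\le w'$. From $Ay=b$, $y\ge0$ and $A'^Tz'\le q'$ we get

$$\begin{aligned}w'&=(b'-b)^Tz'+z'^T(A-A')y+z'^TA'y\\&\le(b'-b)^Tz'+z'^T(A-A')y+(q'-q)^Ty+w.\end{aligned}$$

Since $w\le w'$, either $w\le0$ or $w'\ge0$. Thus one of $y,z'$ has norm at most $RK$, and $\|y\|\|z'\|\le CR^3K^3$. The assertion follows. ∎

## 3. Stability of two-stage programs under moment conditions

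We first fix the distances between probability measures.

**Definition 3.1.** For $p\ge1$, let $\mathcal G_p$ consist of the bounded functions $g:\Xi\to\mathbb R$ with

$$|g(\xi)-g(\xi')|\le(\rho(\xi)\vee\rho(\xi'))^{p-1}\|\xi-\xi'\|\qquad(\xi,\xi'\in\Xi).$$

The Fortet–Mourier metric and its polyhedral version are

$$\zeta_p(P,Q)=\sup_{g\in\mathcal G_p}\Big|\int g\,d(P-Q)\Big|,\qquad \zeta_{p,ph_k}(P,Q)=\sup_{g\in\mathcal G_p,\ |g|\le\rho^p}\ \sup_B\Big|\int_Bg\,d(P-Q)\Big|,$$

where $B$ ranges over the intersections of $\Xi$ with at most $k$ closed half-spaces, including $\Xi$ itself. The total variation metric $\mathbb D_{TV}(P,Q)$ is the supremum of $|\int g\,d(P-Q)|$ over measurable $g$ with $|g|\le1$.

By truncation, the restriction to bounded $g$ changes nothing on $\mathcal P_p(\Xi)$. It makes the distances meaningful, though possibly infinite, for all measures. The normalization $|g|\le\rho^p$ is that of [6]. It is not written in [11], but without it constant functions would make the supremum infinite whenever $P(B)\ne Q(B)$ for some $B$. Subtracting $g(\xi^0)$ from $g$, for a fixed $\xi^0\in\Xi$, shows that

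$$\zeta_p\le2\rho(\xi^0)^p\,\zeta_{p,ph_k}.\tag{4}$$

As in [4,5], solution sets are described through

$$\psi_P(\pi)=\inf\{F_P(x)-v(P):x\in X,\ d(x,S(P))\ge\pi\},\qquad \Psi_P(u)=u+\sup\{\pi\ge0:\psi_P(\pi)\le2u\}.$$

We say that $P$ has *growth of order $\sigma$* if $\psi_P(\pi)\ge\psi_0\pi^\sigma$ for some $\psi_0>0$ and all $\pi\ge0$.

**Assumption 3.2.** The set $X$ is nonempty and compact, $\Xi$ is nonempty and closed, and $q,W,h,T$ are affine.

This assumption is in force from now on. Put $\Upsilon(x,\xi)=(W(\xi),h(\xi)-T(\xi)x,q(\xi))$. Fix $C\ge1$ such that, for $x\in X$ and $\xi,\xi'\in\Xi$,

$$\|\Upsilon(x,\xi)\|\vee\|T(\xi)\|\le C\rho(\xi),\qquad\|\Upsilon(x,\xi)-\Upsilon(x,\xi')\|\le C\|\xi-\xi'\|.$$

The function $\kappa(\xi)=\min_{x\in X}\kappa(\Upsilon(x,\xi))$ is then $C$-Lipschitz.

**Definition 3.3.** A Borel function $K:\Xi\to[1,\infty]$ is a *condition bound* if $\Upsilon(x,\xi)$ is $(\rho(\xi),K(\xi))$-conditioned for all $x\in X$ whenever $K(\xi)<\infty$. Given such a $K$ and numbers $\gamma\ge0$, $r\in[1,\infty)$, $t\in[1,\infty]$, put

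$$M_1(P)=\|\rho\|_{L^r(P)},\qquad M_2(P)=\|K\rho^{-\gamma}\|_{L^t(P)}.$$

For $M<\infty$, let $\mathcal P(\gamma,r,t,M)$ be the set of probability measures on $\Xi$ with $M_1(P)\vee M_2(P)\le M$.

By Proposition 2.2(i), $K_\kappa:=1\vee C/\kappa$ is always a condition bound. The setting of [11] is the case $K=K_\kappa$, $t=\infty$. By Proposition 2.2(ii), one may instead use $1\vee C\mathcal H(W(\xi))$ on any Borel set where (2) is solvable for all $x\in X$, and $\infty$ elsewhere.

**Example 3.4.** Let $X=[0,1]$, $\Xi=[0,\infty)$ and $\Phi(x,\xi)=\inf\{-y_1:\xi y_1+y_2=x,\ y\ge0\}$. Taking $x=0$ shows that $\kappa\equiv0$, and the problem is unbounded at $\xi=0$. Nevertheless $K(\xi)=C(1\vee1/\xi)$ is a condition bound. For a lognormal distribution, $M_1$ and $M_2$ are finite for all finite $r$ and $t$.

For $\lambda\in[0,1]$ define

$$\omega_\lambda=\frac{2+\lambda+\gamma(1+\lambda)}r+\frac{1+\lambda}t .$$

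We always require

$$\omega_0=\frac{2+\gamma}r+\frac1t<1.\tag{5}$$

**Lemma 3.5.** *Let $x,x'\in X$ and $K(\xi),K(\xi')<\infty$. Put $R=\rho(\xi)\vee\rho(\xi')$ and $\bar K=K(\xi)\vee K(\xi')$. Then*

$$\begin{aligned}|\Phi(x,\xi)|&\le C\rho(\xi)^2K(\xi),\\ |\Phi(x,\xi)-\Phi(x',\xi)|&\le C^2\rho(\xi)^3K(\xi)^2\|x-x'\|,\\ |\Phi(x,\xi)-\Phi(x,\xi')|&\le3C^2R^3\bar K^3\|\xi-\xi'\|.\end{aligned}$$

*If (5) holds and $P\in\mathcal P(\gamma,r,t,M)$, then $F_P$ is finite and continuous on $X$, and $S(P)$ is nonempty and compact.*

**Proof.** The inequalities follow from Theorem 2.3; in the second one only the right-hand side of the linear program changes. By the third, $\Phi(x,\cdot)$ is continuous on each set $\{K\le j\}$, and hence Borel on $\{K<\infty\}$. This set has full $P$-measure. Hölder's inequality gives

$$\|\rho^2K\|_{L^{1/\omega_0}(P)}\le M_1(P)^{2+\gamma}M_2(P).\tag{6}$$

Dominated convergence and the compactness of $X$ finish the proof. ∎

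The next comparison of $\zeta_p$ with a transport cost is classical; see [15]. We give a proof because $\Xi$ need not be convex and $p$-th moments need not exist.

**Lemma 3.6.** *Any probability measures $P,Q$ on $\Xi$ have a coupling $(\xi,\xi')$ such that*

$$\mathbb E\big[(\rho(\xi)\vee\rho(\xi'))^{p-1}\|\xi-\xi'\|\big]\le2p\,\zeta_p(P,Q).$$

**Proof.** The map $J(\xi)=\rho(\xi)^{p-1}\xi$ is a homeomorphism of $\mathbb R^s$. Off the unit sphere its Jacobian has norm at most $p\rho^{p-1}$. With $a=\rho(\xi)^{p-1}$ and $a'=\rho(\xi')^{p-1}$, we also have

$$(J(\xi)-J(\xi'))^T(\xi-\xi')=\frac{a+a'}2\|\xi-\xi'\|^2+\frac{a-a'}2\big(\|\xi\|^2-\|\xi'\|^2\big),$$

and the last term is nonnegative. Therefore

$$\tfrac12(a\vee a')\|\xi-\xi'\|\le\|J(\xi)-J(\xi')\|\le p\,(a\vee a')\|\xi-\xi'\|.$$

By the Kantorovich–Rubinstein theorem [16, Theorems 1.3 and 1.14], the minimal expected distance over couplings on a complete separable metric space is attained. It equals the supremum of $\int g\,d(P-Q)$ over bounded 1-Lipschitz functions $g$. Apply this to $\Xi$ with the metric $\|J(\xi)-J(\xi')\|$. The upper inequality shows that $g/p\in\mathcal G_p$ for every such $g$. The lower inequality then gives the claim. ∎

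We now interpolate between the three bounds of Lemma 3.5. For $\theta,\lambda\ge0$ put

$$e_2=1+\lambda+2\theta,\qquad e_1=\big(2+\lambda+(2-p)\theta+\gamma e_2\big)_+ .$$

Call $(\theta,\lambda)$ *admissible* if

$$\theta+\lambda\le1\qquad\text{and}\qquad\theta+\frac{e_1}r+\frac{e_2}t\le1.\tag{7}$$

**Proposition 3.7.** *Assume (5), and let $M_i=M_i(P)\vee M_i(Q)$ be finite for $i=1,2$. Put $G=F_P-F_Q$. There is a constant $L$, depending only on $C,p,\gamma$, such that the following hold for $x,x'\in X$.*

*(i) If $(\theta,\lambda)$ is admissible and $\theta>0$, then*

$$|G(x)-G(x')|\le LM_1^{e_1}M_2^{e_2}\,\|x-x'\|^\lambda\,\zeta_p(P,Q)^\theta .$$

*(ii) If $\lambda\in[0,1]$ and $\omega_\lambda<1$, then*

$$|G(x)-G(x')|\le LM_1^{2+\lambda+\gamma(1+\lambda)}M_2^{1+\lambda}\,\|x-x'\|^\lambda\,\mathbb D_{TV}(P,Q)^{1-\omega_\lambda}.$$

*For $\lambda=0$, both right-hand sides also bound $|G(x)|$.*

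**Proof.** Let $(\xi,\xi')$ be a coupling of $P$ and $Q$, and define $R,\bar K$ as in Lemma 3.5. Put

$$Z=R^{p-1}\|\xi-\xi'\|,\qquad Y=\frac{K(\xi)}{\rho(\xi)^\gamma}\vee\frac{K(\xi')}{\rho(\xi')^\gamma}.$$

Then $\bar K\le R^\gamma Y$, $\|R\|_{L^r}\le2M_1$ and $\|Y\|_{L^t}\le2M_2$. We have $G(x)-G(x')=\mathbb E[U]$, where

$$U=\Phi(x,\xi)-\Phi(x,\xi')-\Phi(x',\xi)+\Phi(x',\xi').$$

Applying Lemma 3.5 to the four terms separately, and then to the two pairings, gives

$$|U|\le6C^2\min\big\{R^2\bar K,\ R^3\bar K^2\|x-x'\|,\ R^{4-p}\bar K^3Z\big\}.$$

The minimum is at most the geometric mean with weights $1-\theta-\lambda$, $\lambda$, $\theta$. Since $R\ge1$, it follows that

$$|U|\le6C^2\|x-x'\|^\lambda Z^\theta R^{e_1}Y^{e_2}.\tag{8}$$

For (i), choose the coupling of Lemma 3.6. By (7) and Hölder's inequality,

$$\mathbb E[Z^\theta R^{e_1}Y^{e_2}]\le(2p\,\zeta_p(P,Q))^\theta(2M_1)^{e_1}(2M_2)^{e_2}.$$

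For (ii), choose a maximal coupling, for which $\mathbb P(\xi\ne\xi')=\mathbb D_{TV}(P,Q)/2$. Use (8) with $\theta=0$, so that $e_1/r+e_2/t=\omega_\lambda$. The variable $U$ vanishes on $\{\xi=\xi'\}$, and

$$\mathbb E\big[\mathbf 1_{\{\xi\ne\xi'\}}R^{e_1}Y^{e_2}\big]\le\mathbb P(\xi\ne\xi')^{1-\omega_\lambda}(2M_1)^{e_1}(2M_2)^{e_2}.$$

When $\lambda=0$, the same arguments apply to $U=\Phi(x,\xi)-\Phi(x,\xi')$. ∎

Solving (7) with $\lambda=0$ shows that the largest $\theta$ for which $(\theta,0)$ is admissible is

$$\theta_p=\min\left\{\frac{1-1/t}{1+2/t},\ \frac{1-\omega_0}{\big(1+\frac{2+2\gamma-p}r+\frac2t\big)_+}\right\}\in(0,1].\tag{9}$$

For $\sigma>1$ define

$$\vartheta_p=\max_{(\theta,\lambda)\text{ admissible}}\frac\theta{\sigma-\lambda},\qquad\vartheta_{TV}=\max\left\{\frac{1-\omega_0}\sigma,\ \frac{1-\omega_1}{\sigma-1}\right\}.\tag{10}$$

The admissible pairs form a compact convex polygon, so the first maximum is attained at a vertex. We can now state the main result.

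**Theorem 3.8.** *Let Assumption 3.2 and (5) hold, let $p\ge1$, and let $P,Q\in\mathcal P(\gamma,r,t,M)$.*

*(i) With $\Delta=L\min\{\zeta_p(P,Q)^{\theta_p},\ \mathbb D_{TV}(P,Q)^{1-\omega_0}\}$,*

$$|v(P)-v(Q)|\le\Delta,\qquad\emptyset\ne S(Q)\subseteq S(P)+\Psi_P(\Delta)\mathbb B .$$

*(ii) If $P$ has growth of order $\sigma>1$, then*

$$d(S(Q),S(P))\le L\min\{\zeta_p(P,Q)^{\vartheta_p},\ \mathbb D_{TV}(P,Q)^{\vartheta_{TV}}\}.$$

*(iii) If $P$ has growth of order $1$ and $\omega_1<1$, then $d(S(Q),S(P))\le L\,\zeta_1(P,Q)$.*

*The constant $L$ depends only on $C,p,\gamma,r,t,M$ and, in (ii) and (iii), on $\sigma$ and $\psi_0$.*

**Proof.** The solution sets are nonempty and compact by Lemma 3.5. Let $x\in S(Q)$, let $x'$ be a nearest point of $S(P)$, and put $\pi=\|x-x'\|$. Since $F_Q(x)\le F_Q(x')$,

$$\psi_P(\pi)\le F_P(x)-F_P(x')\le G(x)-G(x').\tag{11}$$

(i) Proposition 3.7 with $\lambda=0$ gives $\sup_X|G|\le\Delta$. This bounds $|v(P)-v(Q)|$. By (11) it also gives $\psi_P(\pi)\le2\Delta$, whence $\pi\le\Psi_P(\Delta)$.

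(ii) We may assume $\pi>0$. By (11) and Proposition 3.7(i),

$$\psi_0\pi^{\sigma-\lambda}\le LM^{e_1+e_2}\zeta_p(P,Q)^\theta\tag{12}$$

for each admissible pair with $\theta>0$. Choose a maximizer in (10); it has $\theta>0$ because $\vartheta_p\ge\theta_p/\sigma$. For total variation, use Proposition 3.7(ii) with $\lambda=0$ and, if $\omega_1<1$, with $\lambda=1$. If $\omega_1\ge1$, the maximum defining $\vartheta_{TV}$ is its first term.

(iii) Take $p=1$. At $(\theta,\lambda)=(0,1)$, the left side of the second inequality in (7) equals $\omega_1<1$. Hence $(\theta,1-\theta)$ is admissible for some $\theta>0$. Now use (12) with $\sigma=1$. ∎

**Remark 1.** Estimating solutions through the increments of $F_P-F_Q$, as in (11), is a standard idea; see [17, Proposition 4.32]. Here it can improve on the inclusion in (i), which gives only the exponent $\theta_p/\sigma$. For $\gamma=0$, $r=6$, $t=\infty$ and $p=\sigma=2$, that exponent is $1/3$. The admissible pair $(3/5,2/5)$ gives $\vartheta_2=3/8$.

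We now specialize to the setting of [11].

**Corollary 3.9.** *Let Assumption 3.2 hold. Suppose that $\kappa>0$ on $\Xi$ and that $\kappa(\xi)\ge\kappa_0\|\xi\|^{-\gamma}$ for all large $\xi\in\Xi$, where $\kappa_0>0$ and $\gamma\ge0$.*

*(i) There is a constant $L$ such that, for all $P,Q\in\mathcal P_{4+3\gamma}(\Xi)$,*

$$|v(P)-v(Q)|\le L\,\zeta_{4+3\gamma}(P,Q).$$

*(ii) Let $r>2+\gamma$, $1\le p<4+3\gamma$ and $\theta=\dfrac{r-2-\gamma}{r+2+2\gamma-p}$. For each $P\in\mathcal P_r(\Xi)$ there is a constant $L_P$ such that, for all $Q\in\mathcal P_r(\Xi)$,*

$$\begin{aligned}|v(P)-v(Q)|&\le L_P\,\zeta_p(P,Q)^\theta\,(1+\zeta_r(P,Q))^{1-\theta},\\ |v(P)-v(Q)|&\le L_P\,\mathbb D_{TV}(P,Q)^{1-(2+\gamma)/r}\,(1+\zeta_r(P,Q))^{(2+\gamma)/r}.\end{aligned}$$

*In each case $\emptyset\ne S(Q)\subseteq S(P)+\Psi_P(\Delta)\mathbb B$, where $\Delta$ is the right-hand side. If $X$ and $\Xi$ are semialgebraic, for instance polyhedral, then $\kappa>0$ on $\Xi$ already implies the decay condition for some $\kappa_0$ and $\gamma$.*

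**Proof.** Since $\kappa$ is continuous and $\Xi$ is closed, $K_\kappa\rho^{-\gamma}$ is bounded on $\Xi$. We apply Proposition 3.7 with $t=\infty$ and $\lambda=0$.

For (i), take $p=r=4+3\gamma$ and $\theta=1$. Then $e_1=0$, so the constant does not involve $M_1$.

For (ii), we have $\theta=\theta_p$ and $e_1=r(1-\theta)$. The truncations of $\rho^r/r$ belong to $\mathcal G_r$, so $M_1^r\le\mathbb E_P[\rho^r]+r\zeta_r(P,Q)$. Both estimates follow. The inclusions follow from (11).

Finally, for semialgebraic $X$ and $\Xi$, the continuous function $1/\kappa$ is semialgebraic by the Tarski–Seidenberg theorem. A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially [18, Proposition 2.6.2]. ∎

The choices $\gamma=1$, $r=6$, $p=5$ improve Theorems 3.8 and 3.9 of [11]. The choices $\gamma=0$, $r=4$ improve its Theorem 3.10.

## 4. Optimality of the exponents

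All lower bounds use the same recourse problem. Let $X=[0,1]$, and let $\Xi\subset\mathbb R^6$ be the polyhedron of points

$$\xi=R\,(1,\varepsilon,\tau,\eta_0,\eta_1,\eta_2),\qquad R\ge2,\quad\varepsilon,\tau\in[0,1],\quad\eta_0\in[0,2],\quad\eta_1,\eta_2\in[\tfrac12,1].$$

Then $R\le\|\xi\|\le3R$. Put $\delta=\varepsilon/R\le1/2$ and $\eta=\eta_1^2+\eta_2^2-\eta_0$. Consider

$$\begin{aligned}\min_{y\in\mathbb R^5_+}\ -y_1\quad\text{s.t.}\quad&\varepsilon y_1-y_2\le0,\qquad y_2/R\le1,\qquad y_3\le\varepsilon,\\&\eta_1y_1-y_4\le0,\qquad\eta_2y_1-y_5\le0,\\&\eta_1y_4+\eta_2y_5-\eta_0y_1-y_3/R\le\tau x .\end{aligned}\tag{13}$$

We add slack variables and multiply all data by $\Lambda R$, where $\Lambda$ is the constant of the next lemma. The resulting data are affine in $\xi$, so they define a recourse problem of the form (2). Throughout this section $K=K_\kappa$.

**Lemma 4.1.** *There is an absolute constant $\Lambda>0$ such that $\kappa(\xi)\ge\varepsilon$ on $\Xi$. If $\varepsilon>0$ and $\eta>0$, then*

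$$\Phi(x,\xi)=-\Lambda R\min\{1/\delta,\ (\delta+\tau x)/\eta\}.$$

**Proof.** We may assume $\varepsilon>0$. Write the constraints of (13) as $Ay+y^s=b$, with slack vector $y^s\ge0$. The point

$$\bar y=(0,\ 1/2,\ \varepsilon/2,\ \delta/8,\ \delta/8)$$

has slacks $\bar y^s$ with all components in $[\delta/8,2]$. Perturb $[A\ \ I]$ by $[\Delta A\ \ E]$, the right-hand side by $\Delta b$, and the cost vector, each by at most $c_0\delta$ in norm, where $c_0\le1$. The perturbed equations are solved by $\bar y$ together with

$$y^s=\bar y^s+(I+E)^{-1}(\Delta b-\Delta A\bar y-E\bar y^s).$$

This vector is nonnegative if $c_0$ is a sufficiently small absolute constant.

For the dual problem, put $\bar z=(9/R,10,5,\delta,\delta,4\delta)$. Then

$$A^T\bar z=\big((9+\eta_1+\eta_2-4\eta_0)\delta,\ \ 1/R,\ \ 5-4\delta/R,\ \ (4\eta_1-1)\delta,\ \ (4\eta_2-1)\delta\big).$$

Every component of $[A\ \ I]^T\bar z$ is at least $\delta$, and $\|\bar z\|\le13$. For $c_0<1/13$ these components remain positive after the perturbation. A large negative multiple of $\bar z$ is then dual feasible.

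The unscaled data therefore have distance at least $c_0\delta$ from infeasibility. This distance is positively homogeneous in the data, so $\Lambda=1/c_0$ gives $\kappa(\xi)\ge R\delta=\varepsilon$.

For a given $y_1\ge0$, the least restrictive choice of the other variables is $y_2=\varepsilon y_1$, $y_3=\varepsilon$, $y_4=\eta_1y_1$, $y_5=\eta_2y_1$. Thus $y_1$ is feasible exactly when $\delta y_1\le1$ and $\eta y_1\le\delta+\tau x$. This gives the formula for $\Phi$. ∎

In particular, $\kappa(\xi)\ge\|\xi\|^{-\gamma}$ on the closed set

$$\Xi_\gamma=\{\xi\in\Xi:\varepsilon\ge R^{-\gamma}\}=\{\xi\in\Xi:\xi_2\ge\xi_1^{1-\gamma}\}.$$

This set is a polyhedron for $\gamma=0$ and $\gamma=1$.

Given $R\ge2$, $\varepsilon\in(0,1]$ and $\tau,a\in[0,1]$, let $\nu(R,\varepsilon,\tau,a)$ be the law of $\xi$ when $(\eta_1,\eta_2)$ is uniform on $[\frac12,1]^2$ and

$$\eta_0=\eta_1^2+\eta_2^2-(1+a)\delta^2 .$$

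Since $2\delta^2\le1/2$, this measure is carried by $\Xi$. It lies on a paraboloid, and the curvature prevents polyhedra from detecting small changes of $a$.

**Lemma 4.2.** *Put $D=\Lambda R^2/\varepsilon$. On the support of $\nu(R,\varepsilon,\tau,a)$,*

$$\Phi(x,\xi)=-D+\frac D{1+a}\Big(a-\frac{\tau x}\delta\Big)_+ .\tag{14}$$

*Moreover,*

$$\zeta_{p,ph_k}\big(\nu(R,\varepsilon,\tau,a),\nu(R,\varepsilon,\tau,0)\big)\le(1+4\pi k)(3R)^pa\delta^2 .\tag{15}$$

*The last bound also holds for the metric defined on any closed subset of $\Xi$ carrying both measures.*

**Proof.** Formula (14) follows from Lemma 4.1 with $\eta=(1+a)\delta^2$.

Couple the two measures by using the same $(\eta_1,\eta_2)$. Then $\|\xi-\xi'\|=Ra\delta^2$. A half-space whose defining inequality does not involve $\eta_0$ cannot separate $\xi$ from $\xi'$. For any other half-space, divide by the coefficient of $\eta_0$ and complete the squares. Separation then forces $(\eta_1-l_1)^2+(\eta_2-l_2)^2$ into a fixed interval of length $a\delta^2$, for certain constants $l_1,l_2$. This planar set has area at most $\pi a\delta^2$, and hence probability at most $4\pi a\delta^2$. For $g$ and $B$ as in Definition 3.1, we obtain

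$$\mathbb E\,|g(\xi)\mathbf 1_B(\xi)-g(\xi')\mathbf 1_B(\xi')|\le(3R)^{p-1}Ra\delta^2+(3R)^p\,4\pi k\,a\delta^2 .$$

This proves (15). ∎

**Theorem 4.3.** *Let $\gamma,r,t$ satisfy (5), and let $p\ge1$, $k\ge1$ and $\sigma>1$. Let $(\mathbb D,\theta^*,\vartheta^*)$ be one of*

$$(\zeta_p,\theta_p,\vartheta_p),\qquad(\zeta_{p,ph_k},\theta_p,\vartheta_p),\qquad(\mathbb D_{TV},1-\omega_0,\vartheta_{TV}).$$

*In each of the following cases there are $c\in\mathbb R$, $M<\infty$ and $P,Q_1,Q_2,\ldots\in\mathcal P(\gamma,r,t,M)$, with $\mathbb D(P,Q_j)\to0$ and $\sup_j\zeta_r(P,Q_j)<\infty$, that have the stated property.*

*(i) Given $\theta>\theta^*$, one has $|v(Q_j)-v(P)|/\mathbb D(P,Q_j)^\theta\to\infty$.*

*(ii) Given $\vartheta>\vartheta^*$, the measure $P$ has growth of order $\sigma$, and $d(S(Q_j),S(P))/\mathbb D(P,Q_j)^\vartheta\to\infty$.*

*If $t=\infty$, the same holds with $\Xi_\gamma$ in place of $\Xi$.*

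**Proof.** By (4), it suffices to treat $\zeta_{p,ph_k}$ and $\mathbb D_{TV}$. The constants in $\asymp$ and $O(\cdot)$ do not depend on $j$.

*Step 1: the measures.* Let $\Gamma=[0,1/r]\times[0,1/t]$. Let $\Gamma^\circ$ be its dense subset on which $\alpha<1/r$ and, if $t<\infty$, $\beta<1/t$. For $(\alpha,\beta)\in\Gamma$ put $\chi=\gamma\alpha+\beta$ and

$$n_0=1-2\alpha-\chi,\qquad n_1=1-3\alpha-2\chi,\qquad n_2=(4-p)\alpha+3\chi .$$

We have $n_0\ge1-\omega_0>0$. At the corner $(1/r,1/t)$, $n_0=1-\omega_0$ and $n_1=1-\omega_1$. Define

$$\ell(\theta,\lambda;\alpha,\beta)=\theta n_2-(1-\theta-\lambda)n_0-\lambda n_1 .$$

Expanding gives $\ell=\theta-1+(2+\lambda+(2-p)\theta)\alpha+(1+\lambda+2\theta)\chi$. Hence, for $\theta,\lambda\ge0$,

$$\max_{(\alpha,\beta)\in\Gamma}\ell(\theta,\lambda;\alpha,\beta)=\theta+\frac{e_1}r+\frac{e_2}t-1.\tag{16}$$

Given $(\alpha,\beta)\in\Gamma^\circ$, set for $j\ge1$

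$$\mu_j=2^{-j-1},\quad R_j=2\mu_j^{-\alpha},\quad\varepsilon_j=R_j^{-\gamma}\mu_j^\beta,\quad\delta_j=\varepsilon_j/R_j,\quad D_j=\Lambda R_j^2/\varepsilon_j .$$

Then $\mu_jD_j\asymp\mu_j^{n_0}$ and $\delta_j\asymp\mu_j^{n_0-n_1}$. For numbers $a_j,\tau_j\in[0,1]$ to be chosen, define

$$P_0=\int_0^1\nu(2,1,\tfrac12,a)\,d(a^{\sigma-1}),\qquad c=2\Lambda\int_0^1\frac{d(a^{\sigma-1})}{1+a},$$

$$P=\tfrac12P_0+\sum_{i\ge1}\mu_i\,\nu(R_i,\varepsilon_i,\tau_i,0),\qquad Q_j=P+\mu_j\big[\nu(R_j,\varepsilon_j,\tau_j,a_j)-\nu(R_j,\varepsilon_j,\tau_j,0)\big].$$

These are probability measures. On the $i$-th component of any of them, $\rho\le6\mu_i^{-\alpha}$, and Lemma 4.1 gives $K\rho^{-\gamma}\le C\mu_i^{-\beta}$. Both functions are bounded on the support of $P_0$. Since $(\alpha,\beta)\in\Gamma^\circ$, all the measures belong to one class $\mathcal P(\gamma,r,t,M)$. Their $r$-th moments are uniformly bounded, and therefore so is $\zeta_r(P,Q_j)$. If $t=\infty$, then $\beta=0$ and the measures are carried by $\Xi_\gamma$.

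By (14) and the identity $x+(a-x)_+-a=(x-a)_+$,

$$F_P(x)-F_P(0)=2\Lambda\int_0^1\frac{(x-a)_+}{1+a}\,d(a^{\sigma-1}).$$

Consequently

$$\Lambda x^{\sigma-1}\le F_P'(x)\le2\Lambda x^{\sigma-1}.\tag{17}$$

Thus $S(P)=\{0\}$ and $P$ has growth of order $\sigma$. Lemma 4.2 also gives

$$F_{Q_j}(x)-F_P(x)=\frac{\mu_jD_j}{1+a_j}\Big(a_j-\frac{\tau_jx}{\delta_j}\Big)_+,\tag{18}$$

$$\zeta_{p,ph_k}(P,Q_j)=O\big(a_j\mu_j^{n_0+n_2}\big),\qquad\mathbb D_{TV}(P,Q_j)\le2\mu_j .\tag{19}$$

*Step 2: optimal values.* Take $a_j=1$ and $\tau_j=0$. By (18), $v(Q_j)-v(P)\asymp\mu_j^{n_0}$.

For total variation, choose $(\alpha,\beta)\in\Gamma^\circ$ so close to $(1/r,1/t)$ that $n_0<\theta$. Then (i) follows from (19).

For $\zeta_{p,ph_k}$, note that the right side of (16) is positive at $(\theta,0)$ when $\theta>\theta_p$. So there is $(\alpha,\beta)\in\Gamma^\circ$ with $\ell(\theta,0;\alpha,\beta)>0$, that is, $\theta(n_0+n_2)>n_0>0$. By (19), the distance tends to zero and the ratio in (i) tends to infinity.

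*Step 3: moving the minimizer.* Put

$$u=\max\Big\{\frac{n_0}\sigma,\frac{n_1}{\sigma-1}\Big\}>0,\qquad x_j=x_0\mu_j^u,\qquad a_j=\frac{5\Lambda x_j^\sigma}{\mu_jD_j},\qquad\tau_j=\frac{a_j\delta_j}{x_j}.$$

With constants independent of $x_0$, we have $a_j\asymp x_0^\sigma\mu_j^{\sigma u-n_0}$ and $\tau_j\asymp x_0^{\sigma-1}\mu_j^{(\sigma-1)u-n_1}$. Both exponents of $\mu_j$ are nonnegative. We may therefore fix $x_0\in(0,1]$ so small that $a_j,\tau_j\le1$ for all $j$.

The function in (18) vanishes on $[x_j,1]$ and has slope at most $-\frac52\Lambda x_j^{\sigma-1}$ on $[0,x_j)$. By (17), $S(Q_j)=\{x_j\}$. Hence

$$d(S(Q_j),S(P))\asymp\mu_j^u,\qquad\zeta_{p,ph_k}(P,Q_j)=O\big(\mu_j^{\sigma u+n_2}\big).$$

As $(\alpha,\beta)$ tends to $(1/r,1/t)$, the number $u$ tends to $\vartheta_{TV}$. We can thus arrange $u<\vartheta$, and (19) proves (ii) for total variation.

*Step 4: the parameters for $\zeta_{p,ph_k}$.* It remains to find $(\alpha,\beta)\in\Gamma^\circ$ such that

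$$\vartheta(\sigma u+n_2)>u .\tag{20}$$

This also forces $\sigma u+n_2>0$, so that the distance tends to zero. If $\vartheta>1/\sigma$, take $\alpha=\beta=0$. Otherwise the compact convex set

$$\Theta=\{(\theta,\lambda):\theta,\lambda\ge0,\ \theta+\lambda\le1,\ \theta\ge\vartheta(\sigma-\lambda)\}$$

is nonempty. It contains no admissible pair, because $\vartheta>\vartheta_p$. By (16), $\min_\Theta\max_\Gamma\ell>0$. The function $\ell$ is affine in each of its two pairs of variables. The minimax theorem therefore gives $(\alpha,\beta)\in\Gamma$ with $\min_\Theta\ell(\cdot;\alpha,\beta)>0$. By continuity we may take $(\alpha,\beta)\in\Gamma^\circ$.

If $u=n_0/\sigma$, choose $\lambda=0$ and $\theta=\vartheta\sigma$. Otherwise $u=n_1/(\sigma-1)$, and we choose $\lambda=(1-\vartheta\sigma)/(1-\vartheta)$ and $\theta=1-\lambda$. In both cases $(\theta,\lambda)\in\Theta$, $\theta=\vartheta(\sigma-\lambda)$, and

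$$(1-\theta-\lambda)n_0+\lambda n_1=\big((1-\theta)\sigma-\lambda\big)u .$$

Therefore

$$0<\ell(\theta,\lambda;\alpha,\beta)=(\sigma-\lambda)\big(\vartheta(\sigma u+n_2)-u\big),$$

which is (20). ∎

**Remark 2.** For $t=\infty$ and $\gamma\in\{0,1\}$, the model on the polyhedron $\Xi_\gamma$ satisfies the hypotheses of [11]. Step 2 does not use the form of $P_0$. In (i) we may therefore take $P_0$ with support $\Xi_\gamma$ and all moments finite, so that $\Xi_\gamma$ is exactly the support of $P$. Also, (9) gives $\theta_p<1$ for every finite $r$ when $p<4+3\gamma$. No finite number of moments thus permits a lower order in Corollary 3.9(i). This proves the optimality of all entries in the table of Section 1.

## 5. Empirical approximation

Let $\xi^1,\ldots,\xi^N$ be independent samples from $P$, and let $P_N$ be their empirical measure. Put

$$\Delta_N=\sup_{x\in X}|F_{P_N}(x)-F_P(x)|,\qquad e=\min\{1/2,\ 1-\omega_0\}.$$

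Following [14], we estimate $\Delta_N$ through the Vapnik–Chervonenkis (VC) property of semialgebraic families. The additional input is the envelope from Lemma 3.5.

**Proposition 5.1.** *Let Assumption 3.2 and (5) hold. There is a constant $L$ such that $\mathbb E[\Delta_N]\le LN^{-e}$ for all $P\in\mathcal P(\gamma,r,t,M)$ and all $N$. Almost surely,*

$$|v(P_N)-v(P)|\le\Delta_N,\qquad\emptyset\ne S(P_N)\subseteq S(P)+\Psi_P(\Delta_N)\mathbb B .$$

**Proof.** We work on the full-measure set $\{K<\infty\}$. The set $\{(x,\xi,w):w<\Phi(x,\xi)\}$, taken in $\mathbb R^n\times\mathbb R^s\times\mathbb R$, is semialgebraic. The sections of a semialgebraic set form a VC class [19, Chapter 5]. Hence $\{\Phi(x,\cdot):x\in X\}$ is a VC-subgraph class. By Lemma 3.5 it has the integrable envelope $V=C\rho^2K$, and it is pointwise measurable because $\Phi$ is continuous in $x$. For such a class, [20, Theorem 2.6.7 and the first inequality of Theorem 2.14.1] give

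$$\mathbb E[\Delta_N]\le\frac{L'}N\,\mathbb E\Big[\Big(\sum_{i=1}^NV(\xi^i)^2\Big)^{1/2}\Big],$$

where $L'$ depends only on the VC index. Put $b=\min\{2,1/\omega_0\}$. Bounding the $\ell^2$ norm by the $\ell^b$ norm and applying Jensen's inequality yields

$$\mathbb E[\Delta_N]\le L'N^{1/b-1}\|V\|_{L^b(P)}.$$

Now use (6) and $1-1/b=e$. The remaining assertions follow as in Theorem 3.8(i). ∎

**Proposition 5.2.** *Assume (5), and consider the model of Section 4 with $c=0$. There are $M<\infty$ and $L>0$ such that, for every $N$ and every estimator $\hat v_N$ based on $N$ samples,*

$$\sup_{P\in\mathcal P(\gamma,r,t,M)}\mathbb E\,|\hat v_N-v(P)|\ge LN^{-e}.$$

*If $t=\infty$, measures on $\Xi_\gamma$ suffice.*

**Proof.** We use Le Cam's two-point method [21]. Suppose that samples of size $N$ from $P$ and $Q$ can be coupled to coincide with probability at least $1/2$. Then one of the two expected errors is at least $|v(P)-v(Q)|/4$.

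First take $\mu=1/(2N)$, $R=4\mu^{-1/r}$, $\varepsilon=R^{-\gamma}\mu^{1/t}$, and

$$P=\nu(2,1,0,0),\qquad Q=(1-\mu)P+\mu\,\nu(R,\varepsilon,0,0).$$

The required coupling exists because $(1-\mu)^N\ge1/2$. By (14),

$$v(P)-v(Q)=\mu\Lambda(R^2/\varepsilon-4)\asymp N^{-(1-\omega_0)}.$$

Next take the two mixtures of $\nu(2,1,0,0)$ and $\nu(2,1,0,1)$ in which the latter has weights $1/2$ and $1/2+1/(4\sqrt N)$. Their optimal values differ by $\Lambda/(2\sqrt N)$. The relative entropy of the second sample law with respect to the first is at most $1/4$, so Pinsker's inequality provides the coupling.

By Lemma 4.1, $M_1$ and $M_2$ are bounded uniformly in $N$ for all four measures. For $t=\infty$ they are carried by $\Xi_\gamma$. ∎

**Remark 3.** Under the assumptions of [11, Theorem 3.8] we have $\omega_0=1/2$. The expected error is then $O(N^{-1/2})$, also on unbounded supports. By Proposition 5.2, six is the smallest moment order for which this rate holds uniformly over the class with $\gamma=1$ and $t=\infty$.

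## 6. Concluding remarks

For affine full random recourse and a compact first-stage set, pointwise well-posedness can be replaced by moment bounds satisfying (5). The best exponents over this class are $\theta_p$ and $1-\omega_0$ for optimal values. Under growth of order $\sigma>1$, they are $\vartheta_p$ and $\vartheta_{TV}$ for solution sets. Passing to polyhedral Fortet–Mourier metrics does not improve them.

Optimality here refers to the whole class. Models with more structure, such as fixed recourse [4] or the regularity assumed in [9,10], may satisfy better estimates. Our lower bounds use six random parameters and a proper subset of $\mathbb R^6$ as support. We have not determined the best exponents in smaller dimensions, for recourse problems well posed on all of $\mathbb R^s$, or for solution sets under growth of order one. The multistage case also remains open.

## References

[1] Shapiro A, Dentcheva D, Ruszczyński A. Lectures on stochastic programming: modeling and theory. SIAM; 2009.

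[2] Robinson SM, Wets RJB. Stability in two-stage stochastic programming. SIAM Journal on Control and Optimization. 1987;25(6):1409–1416.

[3] Römisch W, Schultz R. Stability analysis for stochastic programs. Annals of Operations Research. 1991;30:241–266.

[4] Rachev ST, Römisch W. Quantitative stability in stochastic programming: the method of probability metrics. Mathematics of Operations Research. 2002;27(4):792–818.

[5] Römisch W. Stability of stochastic programming problems. Handbooks in Operations Research and Management Science. 2003;10:483–554.

[6] Römisch W, Vigerske S. Quantitative stability of fully random mixed-integer two-stage stochastic programs. Optimization Letters. 2008;2:377–388.

[7] Peyrousset N, Tran B. Stability of two-stage stochastic programs under problem-dependent costs. arXiv:2603.08087; 2026.

[8] Lei H, Shu Q, Sun H. Joint first-order sensitivity analysis of two-stage Wasserstein distributionally robust optimization with conic recourse. arXiv:2612.38542; 2026.

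[9] Römisch W, Wets RJB. Stability of ε-approximate solutions to convex stochastic programs. SIAM Journal on Optimization. 2007;18(3):961–979.

[10] Han Y, Chen Z. Quantitative stability of full random two-stage stochastic programs with recourse. Optimization Letters. 2015;9(6):1075–1090.

[11] Jiang J, Chen Z. Quantitative stability of two-stage stochastic linear programs with full random recourse. Optimization Online; 2018. Statements and numbering refer to the version of February 9, 2018.

[12] Renegar J. Some perturbation theory for linear programming. Mathematical Programming. 1994;65:73–91.

[13] Ordóñez F, Freund RM. Computational experience and the explanatory value of condition measures for linear optimization. SIAM Journal on Optimization. 2003;14(2):307–333.

[14] Nguyen HD, Westerhout J, Guo X. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153; 2026.

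[15] Rachev ST. Probability metrics and the stability of stochastic models. Wiley; 1991.

[16] Villani C. Topics in optimal transportation. American Mathematical Society; 2003.

[17] Bonnans JF, Shapiro A. Perturbation analysis of optimization problems. Springer; 2000.

[18] Bochnak J, Coste M, Roy MF. Real algebraic geometry. Springer; 1998.

[19] van den Dries L. Tame topology and o-minimal structures. Cambridge University Press; 1998.

[20] van der Vaart AW, Wellner JA. Weak convergence and empirical processes. Springer; 1996.

[21] Tsybakov AB. Introduction to nonparametric estimation. Springer; 2009.
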